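# The Indefinite Batch Perceptron: Learning with Similarity Functions Without Squaring the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define a margin for arbitrary bounded similarity functions that equals the SVM margin on kernels and is never smaller than the landmark margin of Balcan, Blum and Srebro. We show that a margin of $\gamma$ allows efficient learning from $\tilde O(1/(\gamma^2\epsilon))$ labeled examples. This answers their question of whether a broader theory of similarity functions can contain the theory of kernels without squaring the margin.

## 1 Introduction

This paper gives a theory of large-margin learning in which the similarity between examples need not be positive semidefinite, or even symmetric. The standard theory of such functions (Balcan & Blum, 2006; Balcan, Blum & Srebro, 2008) represents an example by its similarities to a set of "landmarks". It covers kernels, but at a price. A kernel with margin $\gamma$ may have a landmark margin of only $\gamma^2$, so the guarantee on the number of labels degrades from $1/\gamma^2$ to $1/\gamma^4$. In their conclusion, Balcan, Blum and Srebro ask for a broader natural notion of a good similarity function that allows indefinite functions and does not square the margin of a kernel.

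We give such a notion. It has three properties:

1. On kernels it is *equivalent* to the usual notion, with the same margin and the same hinge loss.
2. It contains the landmark notion, and is strictly broader than the union of the two.
3. A single algorithm learns whenever it holds, using $\tilde O(1/(\gamma^2\epsilon))$ labels. With $m$ landmarks, the runtime can be made $\tilde O(1/(\gamma^4\epsilon)+m/\gamma^2)$.

Both the definition and the algorithm grow out of the Stochastic Batch Perceptron (SBP) of Cotter, Shalev-Shwartz and Srebro (2012). The SBP maximizes the margin under a budget on the total slack. It keeps the responses of all the training examples, and samples an update from those with the lowest responses. The dual of its objective remains meaningful without a feature space, although it is no longer convex. Having every response on hand lets us enforce, along the path of the algorithm, the one consequence of the Cauchy–Schwarz inequality that the analysis needs. We call the resulting method the "Indefinite Batch Perceptron" (IBP).

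The method also applies to similarities among $k$ examples at a time. If such a function has correlation at least $a$ with the labels on every weighted subsample, then the landmark argument gives a label bound proportional to $a^{-2}$. The bound for the IBP is proportional to $a^{-2/k}$, and this exponent is optimal for every even $k$.

## 2 Setup and Formulations

Let $\mathcal D$ be a distribution over labeled examples $(x,y)\in\mathcal X\times\{\pm1\}$. A *similarity function* is any $K:\mathcal X\times\mathcal X\to[-1,1]$. It is a *kernel* if $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for some map $\Phi$ into a Hilbert space. The hinge loss of a predictor $f$ at margin $\gamma\in(0,1]$ is $\mathbb E(1-yf(x)/\gamma)_+$, and $\mathcal L_{0/1}$ denotes the probability of error. All functions are assumed measurable.

On a training set $(x_1,y_1),\dots,(x_n,y_n)$, a predictor $f$ has *responses* $c_i=y_if(x_i)$. For $\nu>0$, its slack-constrained margin (Hazan, Koren & Srebro, 2011) is

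$$\lambda_\nu(c)=\max_{\xi\ge0,\ \sum_i\xi_i\le n\nu}\ \min_i\,(c_i+\xi_i).\tag{2.1}$$

For a kernel, the SBP maximizes this over $f=\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$. By the minimax theorem, the optimal value is

$$\max_\xi\ \min_{p\in\Delta^n}\ \Big\|\sum_ip_iy_i\Phi(x_i)\Big\|+\langle p,\xi\rangle,\tag{2.2}$$

where $\Delta^n$ is the probability simplex. The feature space enters only through one norm, which we now replace.

Fix a set $Z\subseteq\mathcal X$ of $m\ge0$ landmarks. For weights $p$ on finitely many labeled examples, define the *alignment* and the *edge*:

$$A(p)=\sum_{i,j}p_ip_jy_iy_jK(x_i,x_j),\qquad \mathrm{edge}(p)=\max_{z\in Z}\Big|\sum_ip_iy_iK(x_i,z)\Big|.$$

The edge is zero when $Z$ is empty. The alignment is an unnormalized form of the kernel-target alignment of Cristianini et al. (2001). Our substitute for the norm is

$$N(p)=\max\Big\{\sqrt{|A(p)|},\ \mathrm{edge}(p)\Big\}.$$

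**Definition 2.1.** $K$ is *$(L,\gamma)$-aligned* for $\mathcal D$, with landmarks $Z$, if there are a set of labeled examples of probability one and a slack function $\xi(x,y)\in[0,2]$ with $\mathbb E\,\xi\le\gamma L$, such that every finitely supported distribution $p$ on that set satisfies

$$N(p)+\mathbb E_p\,\xi\ \ge\ \gamma .$$

For $L=0$ the condition is simple. On every weighted subsample, either similarity correlates with having the same label, or similarity to some landmark correlates with the label. Which alternative holds may depend on the subsample.

**Theorem 2.2** (Proof in Appendix A).

(a) *A kernel is $(L,\gamma)$-aligned if and only if some $w$ with $\|w\|\le1$ has hinge loss at most $L$ at margin $\gamma$. This holds for every $Z$, including $Z=\emptyset$.*

(b) *If some predictor $\sum_{z\in Z}\beta_zK(\cdot,z)$ with $\|\beta\|_1\le1$ has hinge loss at most $L$ at margin $\gamma$, then $K$ is $(L,\gamma)$-aligned.*

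(c) *Let $K_0$ be an $(L,\gamma)$-aligned kernel and $\eta\in[0,1)$. Suppose that $yy'\big(K(x,x')-K_0(x,x')\big)\ge-\eta^2\gamma^2$ for all pairs of examples from a set of probability one. Then $K$ is $\big(\frac L{1-\eta},(1-\eta)\gamma\big)$-aligned, with no landmarks.*

Part (c) allows small errors in a good kernel. It also allows arbitrary increases of similarity within a class and arbitrary decreases across classes. Each of these changes can destroy positive semidefiniteness.

Balcan, Blum and Srebro call $K$ *$(L,\gamma,\tau)$-good in hinge loss* if there is a possibly randomized event $R$ ("$x'$ is reasonable") of probability at least $\tau$, such that $g(x)=\mathbb E[y'K(x,x')\mid R]$ has hinge loss at most $L$ at margin $\gamma$. Their argument for sampling landmarks, combined with part (b), gives the following.

**Corollary 2.3** (Proof in Appendix A). *Let $K$ be $(L,\gamma,\tau)$-good in hinge loss, and let $\eta,\epsilon,\delta\in(0,\frac12)$. Let $Z$ consist of $O\big(\frac1{\tau\eta^2\gamma^2}\log\frac1{\gamma\epsilon\delta}\big)$ unlabeled draws from $\mathcal D$. With probability at least $1-\delta$, $K$ is $\big(\frac{L+\epsilon}{1-\eta},(1-\eta)\gamma\big)$-aligned with landmarks $Z$.*

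## 3 The Indefinite Batch Perceptron

The empirical counterpart of Definition 2.1 is

$$\gamma_\nu=\max_{\xi\in[0,2]^n,\ \sum_i\xi_i\le n\nu}\ \min_{p\in\Delta^n}\ N(p)+\langle p,\xi\rangle.\tag{3.1}$$

The inner problem is not convex, and is NP-hard in general (Section 5). We do not need to solve it. Our goal is a predictor whose margin $\lambda_\nu$ is nearly as large as $\gamma_\nu$, or larger. We write $\bar K(x,x')=\frac12\big(K(x,x')+K(x',x)\big)$ and assume $n\ge2$.

### 3.1 Warmup: Positive Alignment

Suppose first that $A(p)\ge\gamma^2$ for all $p\in\Delta^n$. Novikoff's argument then applies unchanged, an observation that we regard as folklore. Predict with $\sum_i\alpha_iy_i\bar K(\cdot,x_i)$, and increment $\alpha_i$ whenever example $i$ has a nonpositive response. The increment changes the alignment by

$$A(\alpha+e_i)-A(\alpha)=2y_i\sum_j\alpha_jy_j\bar K(x_i,x_j)+K(x_i,x_i),\tag{3.2}$$

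which is at most one. After $T$ updates we have $\gamma^2T^2\le A(\alpha)\le T$, so $T\le1/\gamma^2$.

For the full definition, one sequence of updates must keep both $|A(\alpha)|$ and $\mathrm{edge}(\alpha)^2$ of order $T$. Controlling $A+\mathrm{edge}^2$ is not enough, since a negative alignment can conceal a large edge. Controlling $|A|$ requires the steps (3.2) to be small in *both* directions. For a kernel, Cauchy–Schwarz bounds their size by $2\sqrt{A(\alpha)}+1$. For a general similarity they can be of order $T$.

### 3.2 The Potential and its Gradient

The sums appearing in (3.2), one for each $i$, are up to sign the responses that the SBP maintains. We put all $n$ of them into the potential. The algorithm then keeps its own possible future steps small.

Let $\phi_l=\bar K(\cdot,x_l)$ for $l\le n$, and let $\phi_{n+1},\dots,\phi_{n+m}$ be the functions $K(\cdot,z)$ for $z\in Z$. We track $M=n+m+1$ *statistics*:

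$$q_0(\alpha)=A(\alpha),\qquad q_l(\alpha)=\sum_i\alpha_iy_i\phi_l(x_i)\quad(1\le l\le n+m).$$

Their degrees are $j_0=2$ and $j_l=1$ for $l\ge1$. For a run of $T$ iterations, set $r=4\ln M$ and $B=\sqrt{rT}$, and define

$$\Psi(\alpha)=\Big(B^r+\sum_l|q_l(\alpha)|^{r/j_l}\Big)^{1/r}.\tag{3.3}$$

Thus $\Psi\ge N$. The predictor associated with $\alpha$ is $f_\alpha=\sum_l\theta_lg_l$, where

$$\theta_l=\operatorname{sign}(q_l)\Big(\frac{|q_l|^{1/j_l}}{\Psi}\Big)^{r-j_l},\qquad g_0=\frac1\Psi\sum_i\alpha_iy_i\bar K(\cdot,x_i),\qquad g_l=\phi_l\ \ (l\ge1).\tag{3.4}$$

Although $\Psi$ need not be convex, it obeys the same upper bound as a smooth norm.

**Lemma 3.1** (Proof in Appendix B). *For every $\alpha$, $i$ and $l$, we have $|g_l(x_i)|\le1$, $\|\theta\|_1\le2$ and $\partial_i\Psi(\alpha)=y_if_\alpha(x_i)$. Furthermore,*

$$\Psi(\alpha+e_i)\le\Psi(\alpha)+y_if_\alpha(x_i)+\frac{5r}{2B}.$$

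### 3.3 Putting it Together

Updates are chosen by the water-filling rule of the SBP. The value $\lambda=\lambda_\nu(c)$ is the level at which $\sum_i(\lambda-c_i)_+=n\nu$. Let $p^*$ be uniform on $U=\{i:c_i\le\lambda\}$. Since $\sum_{i\in U}c_i=|U|\lambda-n\nu$, we have

$$\langle p^*,c+\xi\rangle\le\lambda\qquad\text{whenever }\xi\ge0\text{ and }\textstyle\sum_i\xi_i\le n\nu.\tag{3.5}$$

The IBP starts from $\alpha=0$ and repeats three steps for $t=1,\dots,T$:

1. Compute the responses $c^{(t)}$ of $f_\alpha$, and their water level $\lambda_t$.
2. Draw $i_t$ uniformly from $\{i:c_i^{(t)}\le\lambda_t\}$.
3. Increase $\alpha_{i_t}$ by one.

It returns the predictor whose water level was highest.

**Lemma 3.2** (Proof in Appendix B). *For every similarity function and training set, with probability at least $1-\delta$,*

$$\max_t\lambda_t\ \ge\ \gamma_\nu-4\sqrt{\frac rT}-5\sqrt{\frac{\ln(1/\delta)}T}.$$

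Up to a logarithm, this is the rate of the SBP on kernels. A predictor with water level $\lambda>0$ has empirical hinge loss $\nu/\lambda$ at margin $\lambda$, so the lemma also controls the hinge loss.

### 3.4 Learning Guarantee

No norm bounds the complexity of $f_\alpha$, so we obtain generalization from sample compression (Littlestone & Warmuth, 1986). This takes two final steps.

*Sparsification.* Let $\tilde g_l=(\Psi/\lceil\Psi\rceil)^{j_l-1}g_l$, which replaces the normalizer $\Psi$ by an integer. A *random term* of $f_\alpha$ equals $2\operatorname{sign}(\theta_l)\tilde g_l$ with probability $|\theta_l|/2$, and equals zero with the remaining probability. Let $\tilde f$ be the average of $S$ independent random terms.

*Thresholding.* Output the classifier $h$ that predicts $+1$ exactly when $\tilde f(x)>b$. The threshold $b\in\{-\infty,\tilde f(x_1),\dots,\tilde f(x_n)\}$ is chosen to minimize the training error.

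**Theorem 3.3** (Proof in Appendix C). *There are absolute constants $C,C'$ for which the following holds. Let $K$ be $(L,\gamma)$-aligned for $\mathcal D$, with $m$ landmarks fixed before the training set is drawn. Let $\epsilon,\delta\in(0,\frac12)$, and suppose that*

$$n\ \ge\ C\,\frac{\ln(M/\delta)\ln(n/\delta)}{\gamma^2\epsilon}.$$

*Run the IBP with $\nu=\gamma(1.1L+\epsilon)$, $T=\lceil C'\gamma^{-2}\ln(M/\delta)\rceil$ and $S=\lceil C'\gamma^{-2}\ln(n/\delta)\rceil$. With probability at least $1-\delta$,*

$$\mathcal L_{0/1}(h)\le\tfrac34L+\epsilon .$$

By Theorem 2.2(a), a kernel with margin $\gamma$ is learned from $\tilde O(1/(\gamma^2\epsilon))$ labels and no landmarks. By Corollary 2.3 with $\eta=1/4$, an $(L,\gamma,\tau)$-good similarity is learned to error $L+2\epsilon$ from the same number of labels, up to logarithmic factors in $1/\tau$. The algorithm is not told which case it faces.

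A direct implementation evaluates $K$ at most $n(n+m)$ times and takes time $O(Tn(n+m))$. Appendix D gives a variant that takes $O(n+m)$ time per iteration, for a total learning runtime of

$$\tilde O\Big(\frac1{\gamma^4\epsilon}+\frac m{\gamma^2}\Big).$$

### 3.5 Including Several Similarities and Higher Orders

Let $K_1,\dots,K_J:\mathcal X^k\to[-1,1]$ with $k\ge2$, and define

$$A_s(p)=\sum_{i_1,\dots,i_k}p_{i_1}y_{i_1}\cdots p_{i_k}y_{i_k}\,K_s(x_{i_1},\dots,x_{i_k}).$$

Take the edge with respect to any $m$ fixed features $\mathcal X\to[-1,1]$. In Definition 2.1, use

$$N(p)=\max\Big\{\max_s|A_s(p)|^{1/k},\ \mathrm{edge}(p)\Big\}.$$

Each subsample may now rely on a different similarity. We track every $A_s$ together with all of its nonconstant partial derivatives. This gives $M\le m+Jkn^{k-1}$ statistics, and we take $r=2k\ln M$. The formulas are in Appendix B.

**Theorem 3.4** (Proof in Appendix C). *Theorem 3.3 holds in this setting once $T$ and the lower bound on $n$ are multiplied by $k$. The runtime is polynomial in $Jn^k$ and $m$.*

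In particular, suppose that one function of order $k$ satisfies $|A(p)|\ge a$ for all $p$. Then $\tilde O(k^2a^{-2/k}/\epsilon)$ labels suffice. The landmark approach would fix $k-1$ of the arguments to obtain a feature with edge $a$, which gives a bound proportional to $a^{-2}$.

## 4 Relationship to Other Methods

**Table 1.** What each theory guarantees for a kernel with margin $\gamma$ and hinge loss $L$, when the target error is $L+\epsilon$ and $\epsilon=\Omega(L)$. Constants and logarithms are omitted.

| | Allows indefinite $K$ | Margin retained | Labels |
|---|---|---|---|
| Kernel SVM | no | $\gamma$ | $1/(\gamma^2\epsilon)$ |
| Balcan & Blum | yes | $\epsilon\gamma^2$ | $1/(\gamma^4\epsilon^3)$ |
| Balcan, Blum & Srebro | yes | $\gamma^2$ | $1/(\gamma^4\epsilon)$ |
| IBP | yes | $\gamma$ | $1/(\gamma^2\epsilon)$ |

The factor $3/4$ in Theorem 3.3 comes from the standard device of choosing a threshold (as in Kalai et al., 2008). The other methods can use that device too, so we compare only the regime $\epsilon=\Omega(L)$.

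### 4.1 Landmark Methods

Srebro (2007) determined the loss incurred when a kernel is used as a similarity in the sense of Balcan and Blum. Balcan, Blum and Srebro (2008) removed the factor $\epsilon$ from the margin by using $\ell_1$ regularization. The remaining square is inherent in their definition. The identity kernel on $s$ equally likely points has margin $s^{-1/2}$, while every landmark has edge $1/s$.

Later work extends landmark definitions to other embeddings and tasks (Kar & Jain, 2011; 2012), or uses them to learn the similarity (Bellet et al., 2012; Guo & Ying, 2014). To our knowledge, none of it removes the square. The mappings of Balcan, Blum and Vempala (2006) preserve the margin up to a constant, but they orthogonalize the landmarks in feature space and so require a kernel.

### 4.2 Indefinite SVMs

One can run an SVM solver on an indefinite matrix, and Haasdonk (2005) interprets the result geometrically. One can also repair the spectrum first (see Chen et al., 2009), or learn a nearby kernel (Luss & d'Aspremont, 2007). Kreĭn space methods write $K$ as a difference of two kernels (Ong et al., 2004; Oglic & Gärtner, 2018).

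Margin bounds for the repair and Kreĭn approaches refer to an auxiliary kernel. Proposition 5.1 shows that an auxiliary kernel chosen without the labels can have an arbitrarily smaller margin than ours.

### 4.3 The SBP and Potential-Based Perceptrons

We take from Cotter, Shalev-Shwartz and Srebro the use of objective (2.1) with stored responses, the water-filling distribution and the sampled update. Their analysis is stochastic gradient ascent in a Hilbert space. Ours rests on Lemma 3.1, and never compares with a reference predictor. In the SBP the stored responses select the update. Here they also substitute for Cauchy–Schwarz.

Without $q_0$, the potential (3.3) is essentially that of the $p$-norm Perceptron (Grove, Littlestone & Schuurmans, 2001). Controlling a polynomial through all of its partial derivatives is familiar from the concentration inequality of Kim and Vu (2000).

## 5 Examples and Lower Bounds

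A natural indefinite example is $K(x,x')=\mathbf 1[d(x,x')\le\rho]$ in an arbitrary metric space. Suppose that oppositely labeled examples are more than $\rho$ apart, and that no $s+1$ examples are pairwise more than $\rho$ apart. Then $A(p)=p^\top(I+G)p$, where $G$ is the adjacency matrix of the graph joining nearby examples.

By the theorem of Motzkin and Straus (1965), the minimum of this form over the simplex is the reciprocal of the independence number of $G$. Hence $K$ is $(0,s^{-1/2})$-aligned. Every graph arises from some metric in this way, which shows that minimizing $N$ is NP-hard.

The next example shows that the definition is broader than the union of its parts. All three propositions of this section are proved in Appendix E.

**Proposition 5.1.** *Let $s,b\ge1$ be integers and let $\gamma=1/(3\sqrt s)$. There are a symmetric $K$ on a finite domain and a family of labelings with the following properties, where $Z$ is the whole domain.*

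- *For each labeling, $K$ is $(0,\gamma)$-aligned.*
- *For each labeling, some $p$ has $\mathrm{edge}(p)=9\gamma^2$, and some $p$ has $A(p)=0$.*
- *Every kernel has margin at most $2^{-b/2}$ on some labeling in the family.*

Could some larger nondecreasing function of $|A|$ and the edge serve in place of $N$? Up to logarithmic factors, it cannot.

**Proposition 5.2.** *Let $a,v\ge0$ and $\gamma=\max\{\sqrt a,v\}\in(0,\frac12]$. There are $K$ and $Z$ such that learning to a small error $\epsilon$ requires $\Omega(1/(\gamma^2\epsilon))$ labels, even under the promise that every $p$ has both $A(p)\ge a$ and $\mathrm{edge}(p)\ge v$. For even $k$ and $0<a\le2^{-k}$, there is a function of order $k$ for which the promise $A(p)\ge a$ requires $\Omega(a^{-2/k}/\epsilon)$ labels.*

Finally, one might hope to require alignment only of large subpopulations, and not of finite subsamples. That change brings the square back.

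**Proposition 5.3.** *Fix $\mu\in(0,1)$. For arbitrarily small $\gamma$ there are a symmetric $K$ and a family of problems such that, conditioned on any event of probability at least $\mu$, the alignment is at least $\gamma^2$. Yet learning this family to error $1/10$ requires $\Omega(\mu^4/\gamma^4)$ labels.*

## 6 Summary and Discussion

The dual of the slack-constrained SVM leads to a margin that is defined for every bounded similarity function. It agrees with the SVM margin on kernels and dominates the landmark margin. A batch Perceptron attains it, with label and runtime bounds that match those of the SBP up to logarithms and the cost of any landmarks.

For a single pairwise similarity, the square is the most that can be gained over landmarks, because $|A(p)|\le\mathrm{edge}(p)$ whenever $Z$ contains the support of $p$. For higher orders the gain in labels is larger, but our runtime grows as $n^{O(k)}$.

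The analysis is essentially a batch one, since the potential must contain a statistic for every example on which it might later update. We leave open whether Definition 2.1 also gives an online mistake bound of $\tilde O(1/\gamma^2)$ on infinite domains.

## References

- Balcan, M.-F. and Blum, A. On a theory of learning with similarity functions. *ICML*, 2006.
- Balcan, M.-F., Blum, A., and Srebro, N. Improved guarantees for learning via similarity functions. *COLT*, 2008.
- Balcan, M.-F., Blum, A., and Vempala, S. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.
- Bellet, A., Habrard, A., and Sebban, M. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012.
- Chen, Y., Garcia, E., Gupta, M., Rahimi, A., and Cazzanti, L. Similarity-based classification: Concepts and algorithms. *JMLR*, 2009.
- Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *JACM*, 2012.
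- Cotter, A., Shalev-Shwartz, S., and Srebro, N. The kernelized stochastic batch Perceptron. *ICML*, 2012.
- Cristianini, N., Shawe-Taylor, J., Elisseeff, A., and Kandola, J. On kernel-target alignment. *NIPS*, 2001.
- Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- Grove, A., Littlestone, N., and Schuurmans, D. General convergence results for linear discriminant updates. *Machine Learning*, 2001.
- Guo, Z.-C. and Ying, Y. Guaranteed classification via regularized similarity learning. *Neural Computation*, 2014.
- Haasdonk, B. Feature space interpretation of SVMs with indefinite kernels. *IEEE TPAMI*, 2005.
- Hazan, E., Koren, T., and Srebro, N. Beating SGD: Learning SVMs in sublinear time. *NIPS*, 2011.
- Herbster, M. and Warmuth, M. Tracking the best linear predictor. *JMLR*, 2001.
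- Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. Agnostically learning halfspaces. *SIAM J. Computing*, 2008.
- Kar, P. and Jain, P. Similarity-based learning via data driven embeddings. *NIPS*, 2011.
- Kar, P. and Jain, P. Supervised learning with similarity functions. *NIPS*, 2012.
- Kim, J. H. and Vu, V. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.
- Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.
- Luss, R. and d'Aspremont, A. Support vector machine classification with indefinite kernels. *NIPS*, 2007.
- Motzkin, T. and Straus, E. Maxima for graphs and a new proof of a theorem of Turán. *Canadian J. Mathematics*, 1965.
- Oglic, D. and Gärtner, T. Learning in reproducing kernel Kreĭn spaces. *ICML*, 2018.
- Ong, C. S., Mary, X., Canu, S., and Smola, A. Learning with non-positive kernels. *ICML*, 2004.
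- Srebro, N. How good is a kernel when used as a similarity measure? *COLT*, 2007.

## A Proofs of Theorem 2.2 and Corollary 2.3

We use one observation repeatedly. Suppose that $f:\mathcal X\to[-1,1]$ satisfies $\mathbb E_p[yf(x)]\le N(p)$ for all $p$, and has hinge loss at most $L$ at margin $\gamma$. Then $\xi=(\gamma-yf(x))_+$ lies in $[0,2]$ and has mean at most $\gamma L$. Moreover,

$$N(p)+\mathbb E_p\xi\ge\mathbb E_p[yf(x)+\xi]\ge\gamma.$$

So $K$ is $(L,\gamma)$-aligned.

**Part (a).** Let $w_p=\sum_ip_iy_i\Phi(x_i)$. Then $A(p)=\|w_p\|^2$. Also $\mathrm{edge}(p)\le\|w_p\|$, because $\|\Phi(z)\|\le1$. Hence $N(p)=\|w_p\|$, and the observation with $f=\langle w,\Phi(\cdot)\rangle$ gives the "if" direction.

Conversely, let $\xi$ be as in Definition 2.1. For each example in the set of probability one, consider

$$W_{x,y}=\{w:\ \|w\|\le1,\ y\langle w,\Phi(x)\rangle+\xi(x,y)\ge\gamma\}.$$

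For finitely many such examples, the minimax theorem in their span gives

$$\max_{\|w\|\le1}\min_i\big(y_i\langle w,\Phi(x_i)\rangle+\xi_i\big)=\min_p\big(\|w_p\|+\langle p,\xi\rangle\big)\ge\gamma.$$

The sets $W_{x,y}$ therefore have the finite intersection property. They are weakly compact, so they have a common point $w$. Its hinge loss at margin $\gamma$ is at most $\mathbb E\xi/\gamma\le L$.

**Part (b).** The given predictor is bounded by one and satisfies $\mathbb E_p[yf(x)]\le\mathrm{edge}(p)$. Apply the observation.

**Part (c).** Let $A_0$ be the alignment of $K_0$. The hypothesis gives $A_0(p)\le|A(p)|+\eta^2\gamma^2$, so $N(p)\ge\sqrt{A_0(p)}-\eta\gamma$. The slack function of $K_0$ thus works for $K$ at margin $(1-\eta)\gamma$. Its mean is at most $(1-\eta)\gamma\cdot L/(1-\eta)$. ∎

**Corollary 2.3.** Let $s=\lceil2(\eta\gamma)^{-2}\ln(8/(\gamma\epsilon\delta))\rceil$. By the Chernoff bound, $O(s/\tau)$ draws include $s$ reasonable ones with probability at least $1-\delta/2$. Let $(z_1,y'_1),\dots,(z_s,y'_s)$ be the first $s$ of these, with their unobserved labels, and let $\hat g=\frac1s\sum_ly'_lK(\cdot,z_l)$.

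For each $x$, Hoeffding's inequality gives $\Pr\{|\hat g(x)-g(x)|>\eta\gamma\}\le\gamma\epsilon\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the set of such $x$ has mass at most $\gamma\epsilon/2$. In that case

$$\mathbb E\big((1-\eta)\gamma-y\hat g(x)\big)_+\le\mathbb E(\gamma-yg(x))_++\gamma\epsilon\le\gamma(L+\epsilon).$$

Now apply part (b) to $\hat g$ at margin $(1-\eta)\gamma$. ∎

## B Proofs of Lemmas 3.1 and 3.2

We prove both lemmas in the generality of Section 3.5. Section 3.2 is the case $k=2$, $J=1$.

Averaging $K_s$ over the permutations of its arguments does not change $A_s$, so we take $K_s$ to be symmetric. For each $s$, each $0\le j\le k$ and each tuple $\mathbf t\in[n]^{k-j}$, let

$$q_{s,\mathbf t}(\alpha)=\sum_{i_1,\dots,i_j}\alpha_{i_1}y_{i_1}\cdots\alpha_{i_j}y_{i_j}\,K_s(x_{i_1},\dots,x_{i_j},x_{\mathbf t}).$$

For $j=0$ this is a constant in $[-1,1]$. For $j\ge1$ it is a statistic of degree $j$, and its associated function is

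$$g_{s,\mathbf t}(x)=\Psi^{1-j}\sum_{i_2,\dots,i_j}\alpha_{i_2}y_{i_2}\cdots\alpha_{i_j}y_{i_j}\,K_s(x,x_{i_2},\dots,x_{i_j},x_{\mathbf t}).$$

Each of the $m$ features $\phi$ contributes the statistic $\sum_i\alpha_iy_i\phi(x_i)$, of degree one, with associated function $\phi$. We index all $M$ statistics by $l$. We define $\Psi$ and $\theta$ by (3.3) and (3.4), with $r=2k\ln M$ and $B=\sqrt{rT}$.

**Proof of Lemma 3.1.** Since $M\ge3$, every exponent $r/j_l$ exceeds two. Hence $\Psi$ is twice continuously differentiable.

Put $u_l=|q_l|^{1/j_l}/\Psi$, so that $\sum_lu_l^r\le1$. By Hölder's inequality,

$$\sum_lu_l^{r-k}\le M^{k/r}=\sqrt{\mathrm e},\qquad\sum_lu_l^{r-2k}\le M^{2k/r}=\mathrm e.\tag{B.1}$$

As $u_l\le1$ and $j_l\le k$, the first bound gives $\|\theta\|_1\le2$.

The family is closed under differentiation. By symmetry, $\partial_iq_{s,\mathbf t}=j\,y_i\,q_{s,(i,\mathbf t)}$, and the polynomial on the right has degree $j-1$. Every member of the family of degree $j'\ge0$ is at most $\Psi^{j'}$ in absolute value. Therefore, for every statistic $q_l$, with $j=j_l$,

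$$\partial_iq_l=j\,\Psi^{j-1}y_ig_l(x_i),\qquad|g_l(x_i)|\le1,\qquad|\partial_i^2q_l|\le j(j-1)\Psi^{j-2}.\tag{B.2}$$

For the $m$ feature statistics these relations are immediate.

Differentiating (3.3) and using (B.2),

$$\partial_i\Psi=\Psi^{1-r}\sum_l\operatorname{sign}(q_l)(u_l\Psi)^{r-j_l}\,\frac{\partial_iq_l}{j_l}=\sum_l\theta_l\,y_ig_l(x_i)=y_if_\alpha(x_i).$$

For the second derivative, fix $l$ and drop the subscript. By (B.2),

$$\begin{aligned}\partial_i^2|q|^{r/j}&\le\frac{r^2}{j^2}|q|^{r/j-2}(\partial_iq)^2+\frac rj|q|^{r/j-1}|\partial_i^2q|\\&\le\big(r^2u^{r-2j}+r(j-1)u^{r-j}\big)\Psi^{r-2}\\&\le r(r+k)\,u^{r-2k}\,\Psi^{r-2}.\end{aligned}$$

Summing over $l$ and applying (B.1) gives $\partial_i^2(\Psi^r)\le\mathrm e\,r(r+k)\Psi^{r-2}$. The $r$-th root is concave, $k\le r/2$ and $\Psi\ge B$. Hence

$$\partial_i^2\Psi\le\frac1r\Psi^{1-r}\,\partial_i^2(\Psi^r)\le\frac{\mathrm e(r+k)}\Psi\le\frac{5r}B.$$

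This holds at every point of $\mathbb R^n$. Taylor's theorem on the segment from $\alpha$ to $\alpha+e_i$ completes the proof. ∎

**Proof of Lemma 3.2.** Let $\alpha$ be the final coefficient vector. Since $\Psi(0)=B=\sqrt{rT}$, summing Lemma 3.1 over the iterations gives

$$N(\alpha)\le\Psi(\alpha)\le\sum_tc^{(t)}_{i_t}+4\sqrt{rT}.$$

Let $\xi$ attain the maximum in (3.1). The function $N$ is positively homogeneous and $\alpha/T\in\Delta^n$, so $N(\alpha)+\sum_t\xi_{i_t}\ge T\gamma_\nu$. Consequently, however the indices $i_t$ are chosen,

$$\sum_t\big(c^{(t)}_{i_t}+\xi_{i_t}\big)\ \ge\ T\gamma_\nu-4\sqrt{rT}.\tag{B.3}$$

Each summand lies in $[-2,4]$. By (3.5), its expectation given the past is at most $\lambda_t$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta$ the left side of (B.3) is at most $\sum_t\lambda_t+5\sqrt{T\ln(1/\delta)}$. Dividing by $T$ proves the lemma. ∎

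## C Proofs of Theorems 3.3 and 3.4

We treat general $k$, so that $T=\Theta(k\gamma^{-2}\ln(M/\delta))$. The constant $C'$ is chosen sufficiently large first, and $C$ afterwards. Each of the four probabilistic events below then fails with probability at most $\delta/4$.

**The slack is feasible.** Let $\xi_i=\xi(x_i,y_i)$, where $\xi$ is the slack function of Definition 2.1. These variables are independent, lie in $[0,2]$ and have mean at most $\gamma L$. By the multiplicative Chernoff bound, $\sum_i\xi_i\le n\gamma(1.1L+\epsilon)=n\nu$, except with probability $\exp(-\Omega(n\gamma\epsilon))$. On this event, $\gamma_\nu\ge\gamma$ almost surely.

**Optimization.** By Lemma 3.2, the returned predictor $f_\alpha$ has water level at least $0.95\gamma$.

**Sparsification.** On training points,

$$|\tilde g_l-g_l|\le(j_l-1)\big(1-\Psi/\lceil\Psi\rceil\big)\le k/B.$$

So at each training point, a random term lies in $[-2,2]$ and has mean within $2k/B\le\sqrt{r/T}$ of $f_\alpha$. Hoeffding's inequality and a union bound give

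$$\max_i|\tilde f(x_i)-f_\alpha(x_i)|\le\sqrt{r/T}+\sqrt{8\ln(8n/\delta)/S}\le0.05\gamma.$$

By (2.1), the water level is 1-Lipschitz in the maximum norm. Thus $\tilde f$ has water level $\lambda\ge0.9\gamma$.

A threshold drawn uniformly from $[-\lambda,\lambda]$ misclassifies example $i$ with probability at most $(\lambda-y_i\tilde f(x_i))_+/(2\lambda)$. Every real threshold labels the training set in the same way as one of our $n+1$ candidates. So the fraction of training examples that $h$ misclassifies is at most

$$\frac\nu{2\lambda}\le\frac{1.1L+\epsilon}{1.8}.\tag{C.1}$$

**Generalization.** The classifier $h$ has a description consisting of:

- the fewer than $T$ indices that make up $\alpha$;
- $S$ signed indices of statistics, or zeros;
- the integer $\lceil\Psi\rceil$;
- the index of the threshold.

Since $|\partial_i\Psi|\le2$ and $B\le T$, the integer is at most $3T$. The logarithm of the number of descriptions is therefore

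$$O(T\ln n+S\ln M)=O\big(k\gamma^{-2}\ln(M/\delta)\ln(n/\delta)\big).$$

A description names at most $T+kS+1\le n/100$ positions in the training set. The examples at those positions, together with the description, determine the classifier.

Fix a description, and condition on the examples it names. Suppose that its classifier has true error $\ell>\epsilon$. By the Chernoff bound, it makes fewer than $0.9\cdot0.99\,n\ell$ mistakes on the other examples with probability at most $\exp(-0.99\,n\epsilon/200)$. Take a union bound over all descriptions. Then either $\mathcal L_{0/1}(h)\le\epsilon$, or, by (C.1),

$$\mathcal L_{0/1}(h)\le\frac{1.1L+\epsilon}{0.891\cdot1.8}\le\tfrac34L+\epsilon.\qquad∎$$

## D A Faster Implementation

Here $k=2$ and $J=1$. The expensive step of the IBP is computing the exact responses of $f_\alpha$. Following Clarkson, Hazan and Woodruff (2012) and Hazan, Koren and Srebro (2011), we can use the responses of a single random term instead, and update the sampling distribution gradually.

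**Theorem D.1.** *In the setting of Theorem 3.3, suppose that $n\ge C\ln^2(M/\delta)/(\gamma^2\epsilon)$. The same error guarantee can be achieved with $O\big((n+m)\gamma^{-2}\ln(M/\delta)\big)$ evaluations of $K$ and arithmetic operations.*

*Proof.* Let $\kappa=\lceil1.2\,n\nu/\gamma\rceil$. We will find a classifier with at most $\kappa/2$ training mistakes. If $\kappa>n$, a constant classifier suffices, so assume $\kappa\le n$.

Let $\mathcal P=\{p\in\Delta^n:\max_ip_i\le1/\kappa\}$. Exponentiated gradient descent with relative entropy projections onto $\mathcal P$ has regret $O(\sqrt{T\ln n})$ on any sequence of loss vectors in $[-2,2]^n$. It takes $O(n)$ operations per step (Herbster & Warmuth, 2001).

Let $p_t$ be its $t$-th iterate. At step $t$, draw a random term $\hat f_t$ of the current $f_\alpha$, and give its responses $\hat c^{(t)}$ to the online algorithm as the loss vector. Independently draw $i_t\sim p_t$ and increment $\alpha_{i_t}$. At the end, let $\tilde f=\frac1T\sum_t\hat f_t$ and choose a threshold as before.

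*Cost.* Incrementing $\alpha_i$ adds $2y_iq_i+K(x_i,x_i)$ to $q_0$, and adds $y_i\phi_l(x_i)$ to each other $q_l$. The values of $g_0$ on the training set are $q_i/\Psi$, and those of any other $g_l$ take $O(n)$ evaluations. Each step therefore costs $O(n+m)$.

*Training error.* As in Appendix C, assume that $\gamma_\nu\ge\gamma$. Let $\xi$ be as in (B.3), which holds for any choice of indices. The variables

$$c^{(t)}_{i_t}+\xi_{i_t}-\langle p_t,\hat c^{(t)}+\xi\rangle$$

are bounded by a constant, and have conditional mean at most $\sqrt{r/T}$. Also $\langle p_t,\xi\rangle\le n\nu/\kappa\le5\gamma/6$. Combine (B.3), Azuma's inequality and the regret bound. With probability at least $1-\delta/4$, the responses $\tilde c$ of $\tilde f$ satisfy

$$\min_{p\in\mathcal P}\langle p,\tilde c\rangle\ \ge\ \frac\gamma6-O\Big(\sqrt{\frac{\ln(M/\delta)}T}\Big)\ >\ 0.$$

Thus the $\kappa$ smallest responses have a positive sum. Let $\lambda>0$ be the largest of them. Then $\sum_i(\lambda-\tilde c_i)_+\le\kappa\lambda$, so a uniformly random threshold in $[-\lambda,\lambda]$ makes at most $\kappa/2$ mistakes in expectation.

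*Generalization.* The classifier is described by the $T$ indices $i_t$, the $T$ sampled terms, the $T$ values of $\lceil\Psi\rceil$, and the threshold. There are $\exp(O(T\ln M))$ descriptions, each naming at most $2T+1$ examples. The last step of Appendix C shows that either $\mathcal L_{0/1}(h)\le\epsilon$, or

$$\mathcal L_{0/1}(h)\le\frac{\kappa}{2\cdot0.891\,n}\le\frac{0.66L+0.6\epsilon+1/(2n)}{0.891}\le\tfrac34L+\epsilon.\qquad∎$$

## E Proofs for Section 5

**Proposition 5.1.** Let the domain be the disjoint union of $[s]$ and $\{0,1\}^b$. Let $K$ be the identity matrix on the first part, $K(u,v)=(-1)^{u\cdot v}$ on the second, and zero between the parts. A labeling in the family is arbitrary on $[s]$, and equals $u\mapsto(-1)^{u\cdot v}$ on the cube for some $v$.

Let $p$ put mass $\mu$ on the cube. The landmark $v$ has edge $\mu$. If $\mu<\gamma$, then $\mu<1/3$ and

$$A(p)\ge\frac{(1-\mu)^2}s-\mu^2\ge4\gamma^2-\gamma^2.$$

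So $N(p)\ge\gamma$ in either case.

The uniform distribution on $[s]$ has edge $1/s=9\gamma^2$. A point mass in $[s]$ has alignment $1$, and a point mass at a vector of odd weight has alignment $-1$. Some mixture of the two therefore has alignment zero.

For the last claim we use the usual orthogonality argument, as in the separation of Balcan, Blum and Srebro. The margin of a kernel on the labeling indexed by $v$ is at most $\|\mathbb E_u(-1)^{u\cdot v}\Phi(u)\|$, where $u$ is uniform on the cube. By Parseval's identity, the squares of these $2^b$ norms sum to at most one. ∎

**Proposition 5.2.** Let $s$ be the largest power of two not exceeding $1/\gamma^2$. Take $s$ points on which $K$ is the identity. Take $s$ further points as landmarks, with similarities to the first $s$ given by a Hadamard matrix.

For every labeling of the first $s$ points and every $p$ supported on them, $A(p)=\|p\|_2^2\ge1/s\ge a$. By orthogonality, the mean squared correlation with a landmark is also $\|p\|_2^2$, so $\mathrm{edge}(p)\ge s^{-1/2}\ge v$. All labelings and all distributions on the $s$ points therefore satisfy the promise. Learning a class that shatters $s\ge2$ points requires $\Omega(s/\epsilon)$ labeled examples (Ehrenfeucht et al., 1989).

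For even $k$, let $s=\lfloor a^{-2/k}\rfloor$ and $K(x_1,\dots,x_k)=\mathbb E_\sigma[\sigma_{x_1}\cdots\sigma_{x_k}]$, where $\sigma$ is uniform on $\{\pm1\}^s$. By Jensen's inequality, every labeling satisfies

$$A(p)=\mathbb E_\sigma\Big(\sum_xp_xy_x\sigma_x\Big)^k\ge\|p\|_2^k\ge s^{-k/2}\ge a.$$

The same lower bound applies. ∎

**Proposition 5.3.** Let $d$ be large and odd. Let $x$ be uniform on $\{\pm1\}^d$, and let $y=\operatorname{sign}\langle w,x\rangle$ for an unknown $w\in\{\pm1\}^d$. Put $\omega=d^{-1/2}$ and

$$K(x,x')=\sin(\omega\langle x,x'\rangle)=\operatorname{Im}\prod_{j=1}^d\big(\cos\omega+\mathrm i\,x_jx'_j\sin\omega\big).$$

Expanding the product diagonalizes $K$ in the Fourier basis. The eigenvalue at degree one is $\cos^{d-1}\omega\,\sin\omega$, which is at least $1/(2\sqrt d)$ for large $d$. Every other eigenvalue is at most $d^{-3/2}$ in absolute value.

Let $U$ be an event of probability at least $\mu$, and let $\psi=y\mathbf 1_U/\Pr(U)$. Then $\mathbb E\psi^2\le1/\mu$. The sum $\langle w,x\rangle$ is odd and takes each value with probability at most $d^{-1/2}$. Hence $\Pr\{|\langle w,x\rangle|\le\mu\sqrt d/4\}\le\mu/2$, and so

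$$\mathbb E[\psi\langle w,x\rangle]=\mathbb E\big[\,|\langle w,x\rangle|\ \big|\ U\big]\ge\mu\sqrt d/8.$$

By Cauchy–Schwarz, the Fourier weight of $\psi$ at degree one is at least $\mu^2/64$. For large $d$, the alignment conditioned on $U$ is thus

$$\mathbb E[\psi(x)\psi(x')K(x,x')]\ge\frac{\mu^2}{128\sqrt d}-\frac1{\mu d^{3/2}}\ge\frac{\mu^2}{200\sqrt d}=:\gamma^2.$$

It remains to show that $\Omega(d)$ labels are needed. By Hoeffding's inequality there is a set $W$ of $\exp(\Omega(d))$ sign vectors whose pairwise inner products are at most $d/2$ in absolute value. For distinct $w,w'\in W$, write $\langle w,x\rangle=V_1+V_2$ and $\langle w',x\rangle=V_1-V_2$. Here $V_1$ and $V_2$ are independent sums, each of between $d/4$ and $3d/4$ random signs. The two labels differ when $|V_2|>|V_1|$. By the central limit theorem, this has probability at least $1/3-o(1)$.

So no classifier has error at most $1/10$ for two members of $W$. Given its unlabeled data and random bits, a learner that sees $n$ labels has at most $2^n$ possible outputs. For $w$ uniform in $W$, it succeeds with probability at most $2^n/|W|$. A constant probability of success therefore requires $n=\Omega(d)=\Omega(\mu^4/\gamma^4)$. ∎
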